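\documentclass[12pt, a4paper, leqno]{article}
\usepackage{amsmath,amssymb,times}
\numberwithin{equation}{section}
\newtheorem{thr}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
{\Large\bf Necessary and sufficient weak dependence conditions\\[2mm]
for asymptotic normality of estimates\\[2mm]
in the flexible seasonal time series model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kim and Pak obtained asymptotic normality of the local linear estimator of trend and seasonal effects for errors with a moment of order $2+\zeta$ whose $\kappa$- or $\lambda$-weak dependence coefficients decay polynomially, with exponent above $2+1/\zeta$ or $4+2/\zeta$ respectively. We determine exactly which decay rates, polynomial or not, guarantee this conclusion. Finite variance and $\sum\kappa(r)<\infty$ suffice, and every non-summable rate admits uncorrelated errors for which no normalization gives a normal limit. For $\lambda$-dependence we find the exact condition for every square integrable tail; under a moment of order $2+\zeta$ it reads $\sum r^{1/\zeta}\lambda(r)<\infty$. If this moment and summable autocovariances are both assumed, the exact condition on $\kappa$ becomes $\sum_{r=m}^{m^2}\kappa(r)\to0$. The positive results need no stationarity and rest on a new inequality of Newman's type for characteristic functions.
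\end{abstract}
{\bf Keywords:} Flexible seasonal time series model; Local linear estimate; Weak dependence; Central limit theorem; Optimal conditions\\
{\bf JEL classification:} C13; C14

\section{Introduction and previous research}

Suppose that a series is observed over $n$ periods of $d$ seasons each. The flexible seasonal model of Cai and Chen \cite{cai} is
\begin{equation}\label{model}
y_{ij}=\alpha(t_i)+\beta_j(t_i)+e_{ij},\qquad t_i=i/n,\quad 1\le i\le n,\quad 1\le j\le d,
\end{equation}
with a smooth trend $\alpha$ and smooth seasonal effects $\beta_j$, identified by
\begin{equation}\label{constr}
\beta_1(t)+\dots+\beta_d(t)=0,\qquad 0\le t\le1 .
\end{equation}
Cai and Chen proved that the local linear estimator of these functions is consistent and asymptotically normal for strongly mixing errors. Kim and Pak \cite{kim} replaced mixing by weak dependence in the sense of Doukhan and Louhichi \cite{dl}, which also covers many non-mixing and non-causal series.\\

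\noindent\textbf{Weak dependence and problems}

Write $\e_{ni}=(e_{i1},\dots,e_{id})'$; the law of these vectors may depend on $n$. For $r\ge1$, let $\kappa(r)$ and $\lambda(r)$ be the least numbers such that
\begin{align}
|\Cov(F,G)|&\le uv\Lip f\,\Lip g\;\kappa(r),\label{kap}\\
|\Cov(F,G)|&\le\big(u\Lip f\,\|g\|_\infty+v\Lip g\,\|f\|_\infty+uv\Lip f\,\Lip g\big)\lambda(r)\label{lam}
\end{align}
for all $n$ and all $F=f(\e_{ni_1},\dots,\e_{ni_u})$, $G=g(\e_{nj_1},\dots,\e_{nj_v})$. Here $i_1<\dots<i_u$, $j_1<\dots<j_v$, $j_1-i_u\ge r$, and $f,g$ are real, bounded and Lipschitz for the distance $\sum_k\|x_k-y_k\|$. Both sequences are nonincreasing. For square integrable errors, \eqref{kap} extends by truncation to unbounded Lipschitz functions.

The theorem of Kim and Pak assumes stationary errors with a moment of order $2+\zeta$ and
\begin{equation}\label{old}
\kappa(r)=O(r^{-k}),\ k>2+1/\zeta,\qquad\text{or}\qquad\lambda(r)=O(r^{-k}),\ k>4+2/\zeta .
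\end{equation}
(Their bounds carry a factor $h^{-2}$, which is immaterial because their error sequence does not depend on $n$.) These exponents come from Doukhan and Wintenberger \cite{dw}, see also \cite{ded}, and to our knowledge they are the best published ones for these two coefficients. Central limit theorems for triangular arrays under other weak dependence hypotheses are given in \cite{bar,gp,neu}.

Sharper conditions are known when more structure is available. For stationary sequences with finite variance, the central limit theorem holds under $\rho$-mixing with $\sum\rho(2^k)<\infty$ (Ibragimov \cite{ibr}), under association with summable covariances (Newman \cite{new}), and under strong mixing with the quantile condition of Doukhan, Massart and Rio \cite{dmr}. Dedecker and Doukhan \cite{dd} found an analogous quantile condition for causal weak dependence. Peligrad and Utev \cite{pu} treat weighted sums of mixing and associated variables. Newman's method extends to sequences for which the covariance of Lipschitz functions of two adjacent blocks can be bounded directly \cite{ao,bs}. These arguments do not apply under \eqref{kap}: there is no martingale approximation at hand, and the factor $uv$ makes the bound useless for long adjacent blocks.

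The problem is therefore to find what must really be assumed in place of \eqref{old}. Let $a(r)\downarrow0$ be a bound on the coefficients. We prove that the estimator is asymptotically normal at the rate $\sqrt{nh}$ for all stationary errors in a class below if and only if the condition on the right holds (Corollary~\ref{cor}).
\begin{center}
\begin{tabular}{l|l}
class of errors & exact condition\\ \hline
$\kappa\le a$, finite variance & $\sum a(r)<\infty$\\
$\lambda\le a$, tail bounded by that of $Z\in L^2$ & $\sum\Psi(a(r))<\infty$\\
$\lambda\le a$, moment $2+\zeta$ & $\sum r^{1/\zeta}a(r)<\infty$\\
$\kappa\le a$, moment $2+\zeta$, summable autocovariances & $\sum_{r=m}^{m^2}a(r)\to0$
\end{tabular}
\end{center}
The function $\Psi$ is defined in \eqref{psi}, and in the last line necessity is proved for nonincreasing bandwidths. The second condition is a form of the condition of \cite{dd}, which is thus valid without causality. The first three are special cases of one criterion, $A5$ below, which also contains the conditions of \cite{ibr,new,dmr}.

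The main new step is Lemma~\ref{three}. It allows the far half of a block to be removed from a covariance of complex exponentials at a cost which is linear in the dependence coefficient. The dyadic splitting around it is the classical device for $\rho$-mixing sequences \cite{ibr,pu}, and the passage to a product over blocks follows \cite{new}.

\section{Main results and proof of theorems}

By \eqref{constr}, model \eqref{model} can be written as
\[
\mathbf Y_i=\A\theta(t_i)+\e_{ni},\qquad
\A=\begin{pmatrix}\one_{d-1}&\mathbf I_{d-1}\\ 1&-\one_{d-1}'\end{pmatrix},\qquad
\theta=(\alpha,\beta_1,\dots,\beta_{d-1})',
\]
where $\mathbf Y_i=(y_{i1},\dots,y_{id})'$ and $\A$ is invertible. Fix $t\in[0,1]$, a kernel $K$ and bandwidths $h=h_n$. Put $N=nh$ and $x_i=(i/n-t)/h$ for $i\in\mathbb Z$. The estimator $\hat\theta(t)$ is the component $\mathbf a$ of the minimizer of
$\sum_{i=1}^n\|\mathbf Y_i-\A(\mathbf a+\mathbf b(t_i-t))\|^2K(x_i)$. The normal equations give
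\begin{equation}\label{est}
\hat\theta(t)=\frac{\A^{-1}}N\sum_{i=1}^nW_n(x_i)\mathbf Y_i,\qquad
W_n(x)=\frac{(s_2-s_1x)K(x)}{s_0s_2-s_1^2}\,1_{D_n}(x),
\end{equation}
where $s_k=N^{-1}\sum_{i=1}^nx_i^kK(x_i)$ and $D_n=(-t/h,(1-t)/h]$. Let $D$ be $\mathbb R$, $(0,\infty)$ or $(-\infty,0]$ according as $0<t<1$, $t=0$ or $t=1$, and set
\[
\mu_k=\int_Dx^kK,\quad W(x)=\frac{(\mu_2-\mu_1x)K(x)}{\mu_0\mu_2-\mu_1^2}1_D(x),\quad
\mu=\int x^2W,\quad v_0=\int W^2 .
\]
For a symmetric density $K$ and $0<t<1$ we have $W=K$ and $\mu=\mu_2$. For a function $F$ on $\mathbb R$ write $\|F\|_*=\sum_{m\in\mathbb Z}\sup_{m\le x<m+1}|F(x)|$.

Put $\e_{ni}=0$ for $i\notin[1,n]$. Given vectors $w_i$ with $\|w_i\|\le1$, called weights, and an interval $I$ of integers, let $S_I=\sum_{i\in I}w_i'\e_{ni}$. Define
\[
\Delta(\ell,r)=\sup|\Cov(f(S_I),g(S_J))|,\qquad\delta_k=2^{-k}\Delta(2^{k+2},2^k)\quad(k\ge0).
\]
The supremum is over $n$, the weights, all $1$-Lipschitz $f,g:\mathbb R\to\mathbb R$, and all intervals with $\min J-\max I\ge r$ and $\max J-\min I<\ell$.\\

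\noindent\textbf{Assumptions:}

$A1$. $K$ is a symmetric probability density with one-sided limits at every point, and $\|(1+|x|^3)K\|_*<\infty$. The function $\theta$ has two continuous derivatives on $[0,1]$. Moreover $h\to0$ and $nh\to\infty$.

$A2$. $E\e_{ni}=0$, and $P(\|\e_{ni}\|>x)\le P(Z>x)$ for all $n,i,x$, where $Z\ge0$ and $0<\sigma^2=EZ^2<\infty$.

\smallskip
These two are assumed throughout. $A1$ allows all compactly supported Lipschitz kernels, as well as the uniform and Gaussian kernels. We call the errors stationary if $\e_{ni}=\xi_i$ for a strictly stationary sequence $(\xi_i)$, and then write $\mathbf R(k)=\Cov(\xi_k,\xi_0)$. Let
\begin{equation}\label{psi}
\Psi(x)=\inf_{T\ge1}\big\{Tx+E[Z^21_{Z>T}]\big\},\qquad x\ge0 .
\end{equation}
Any one of the following dependence conditions will suffice.

\smallskip
$A3$. $\sum_r\kappa(r)<\infty$.

$A4$. $\sum_r\Psi(\lambda(r))<\infty$.

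$A5$. $\sum_k\delta_k<\infty$, and $\Delta(Lr,r)=o(r)$ as $r\to\infty$ for every integer $L\ge1$.

$A6$. $EZ^{2+\zeta}<\infty$ for some $\zeta>0$, $\sup_{n,i}\sum_j\|\Cov(\e_{ni},\e_{nj})\|<\infty$, and $\sum_{r=m}^{m^2}\kappa(r)\to0$ as $m\to\infty$.

\smallskip
The letter $C$ denotes constants independent of $n$, of the weights and of the intervals. For complex variables, $\Cov(X,Y)=EXY-EX\,EY$.\\

\noindent\textbf{Main results:}

\begin{lem}\label{comp}
We have $\kappa(r)\le3\Psi(\lambda(r))$ and $\Delta(\ell,r)\le\ell^2\kappa(r)$. Consequently $A4\Rightarrow A3\Rightarrow A5$. If $EZ^{2+\zeta}<\infty$ and $\sum r^{1/\zeta}\lambda(r)<\infty$, then $A4$ holds. Under $A6$, $\delta_k\to0$ and $\Delta(Lr,r)=o(r)$ for every $L$.
\end{lem}
\emph{Proof}. We apply to $F$ and $G$ the truncation that \cite[Lemma 4.1]{dw} applies to single variables. In \eqref{kap} we may assume $f(0)=g(0)=0$ and $u\Lip f=v\Lip g=1$. Then $|F|\le u^{-1}\sum_k\|\e_{ni_k}\|$, so $E\varphi(|F|)\le E\varphi(Z)$ for every convex nondecreasing $\varphi$, and likewise for $G$. For $T\ge0$ let $F_T=\max(-T,\min(F,T))$. Then
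\begin{equation}\label{trunc}
\begin{split}
|\Cov(F,G)-\Cov(F_T,G_T)|&\le4TE(Z-T)_++E(Z-T)_+^2\\
&\le2E[Z^21_{Z>T}],
\end{split}
\end{equation}
because $(z-T)(z+3T)\le\frac43z^2$. For $T\ge1$, \eqref{lam} gives $|\Cov(F_T,G_T)|\le3T\lambda(r)$. This proves the first inequality.

The second is \eqref{kap} applied to $f(S_I)$ and $g(S_J)$. It yields
\begin{equation}\label{dk}
\delta_k\le16\cdot2^k\kappa(2^k)\le32\sum_{2^{k-1}<r\le2^k}\kappa(r),\qquad\Delta(Lr,r)\le L^2r^2\kappa(r).
\end{equation}
Under $A3$ or $A6$, monotonicity gives $r\kappa(r)\le2\sum_{r/2\le s\le r}\kappa(s)\to0$. The claims about $\delta_k$ and $\Delta(Lr,r)$ follow. Finally, the choice $T=r^{1/\zeta}$ gives
$\sum_r\Psi(\lambda(r))\le\sum_rr^{1/\zeta}\lambda(r)+EZ^{2+\zeta}$. $\Box$\\

\noindent\emph{Remark}. The three classical conditions also imply $A5$. Let $Q(u)=\inf\{x\ge0:P(Z>x)\le u\}$.

(a) For strong mixing coefficients $\alpha_r$ one has $|\Cov(F_T,G_T)|\le4T^2\alpha_r$. Taking $T=Q(\alpha_r)$ in \eqref{trunc} gives $\kappa(r)\le6\int_0^{\alpha_r}Q^2$. So the condition $\sum_r\int_0^{\alpha_r}Q^2<\infty$ of \cite{dmr} implies $A3$.

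(b) If $\sum\rho(2^k)<\infty$, then $\Var S_I\le C|I|$ by \cite{shao}. Hence $\Delta(\ell,r)\le C\ell\rho(r)$, and $A5$ holds.

(c) Suppose the errors are stationary with associated coordinates, and let $c(s)$ be the sum of the entries of $\mathbf R(s)$. The covariance inequality for Lipschitz functions of associated variables \cite[Chapter 1]{bs} gives $\Delta(\ell,r)\le\ell\sum_{r\le s<\ell}c(s)$. So $\sum c(s)<\infty$ implies $A5$.\\

In view of Lemma~\ref{comp} it is enough to work under $A5$ or $A6$. Put
\[
\varepsilon_k=2^{-k}\Big(\sigma^2+2\sum_{0\le j<k}2^j\delta_j\Big).
\]
Then $\varepsilon_k\to0$ in both cases, and $\sum\varepsilon_k=2\sigma^2+2\sum\delta_j<\infty$ under $A5$.

\begin{lem}\label{var}
Assume $A5$ or $A6$. If an interval $I$ of length $2^p$ is divided into consecutive intervals $J$ of length $2^m$, $m\le p$, then
\begin{equation}\label{varsplit}
\Big|\Var S_I-\sum_J\Var S_J\Big|\le2^p\sum_{k=m}^{p-1}\varepsilon_k .
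\end{equation}
There is a constant $V$ such that $\Var S_I\le V|I|$ for all $n$, all weights and all intervals $I$.
\end{lem}
\emph{Proof}. Fix an integer $c$, and let $P_k=S_{(c-2^k,c]}$ and $R_k=S_{(c,c+2^k]}$. Then
\[
\Cov(P_{k+1},R_{k+1})-\Cov(P_k,R_k)=\Cov(P_{k+1}-P_k,R_{k+1})+\Cov(P_k,R_{k+1}-R_k).
\]
Each term on the right involves two intervals at distance more than $2^k$ inside an interval of length $2^{k+2}$, so it is at most $2^k\delta_k$ in modulus. Since $|\Cov(P_0,R_0)|\le\sigma^2$, we get $|\Cov(P_k,R_k)|\le2^k\varepsilon_k$.

Now halve $I$ repeatedly. There are $2^{p-k-1}$ splittings into two intervals of length $2^k$, and each changes the sum of the variances by at most $2^{k+1}\varepsilon_k$. This proves \eqref{varsplit}.

Under $A5$, take $m=0$ and pad a general interval with zero weights to a length $2^p<2|I|$. This gives the last claim with $V=2(\sigma^2+\sum\varepsilon_k)$. Under $A6$ it follows from the summability of the covariances. $\Box$

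\begin{lem}\label{three}
Let $U_1,U_2,U_3$ be real random variables with $EU_j^2\le q$. Suppose that $|\Cov(f(U_1),g(U_3))|\le\gamma$ for all real $1$-Lipschitz $f,g$. Then
\[
\big|\Cov(e^{\ii(U_1+U_2)},e^{\ii U_3})-\Cov(e^{\ii U_2},e^{\ii U_3})\big|\le6\gamma+4q^{4/3}.
\]
\end{lem}
\emph{Proof}. We may assume $q>0$. Put $x=e^{\ii U_1}-1$, $y=e^{\ii U_2}-1$, $z=e^{\ii U_3}-1$. Each has modulus at most $2$ and mean square at most $q$. The difference to be estimated is
\[
\Cov(x,z)+E[xyz]-E[xy]\,Ez .
\]
Separating real and imaginary parts gives $|\Cov(x,z)|\le4\gamma$. Also
$|E[xy]Ez|\le q\min(2,\sqrt q)\le2^{1/3}q^{4/3}$.

For $b>0$ we have $|x||z|\le b|x|+b|z|+(|x|-b)_+(|z|-b)_+$. Multiplying by $|y|\le2$ and taking expectations,
\[
E|xyz|\le2bq+2E\big[(|x|-b)_+(|z|-b)_+\big].
\]
The two factors in the last expectation are $1$-Lipschitz functions of $U_1$ and $U_3$. Each has mean at most $q/(4b)$, since $(s-b)_+\le s^2/(4b)$. Therefore
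$E|xyz|\le2bq+2\gamma+q^2/(8b^2)$. Take $b=q^{1/3}$ and add the three bounds. $\Box$

\begin{lem}\label{newman}
Assume $A5$ or $A6$. For $I$ and $J$ as in \eqref{varsplit} and all real $u$,
\[
\Big|Ee^{\ii uS_I}-\prod_JEe^{\ii uS_J}\Big|\le3u^22^p\sum_{k=m}^{p-1}\varepsilon_k+C(u^22^p)^{4/3}.
\]
\end{lem}
\emph{Proof}. With $P_k,R_k$ as in Lemma~\ref{var}, let $c_k=\Cov(e^{\ii uP_k},e^{\ii uR_k})$. The Cauchy--Schwarz inequality gives $|c_0|\le u^2\sigma^2$. Apply Lemma~\ref{three} to the triple $u(P_{k+1}-P_k,P_k,R_{k+1})$, and then to the triple $u(R_{k+1}-R_k,R_k,P_k)$. In both cases we can take $\gamma=u^22^k\delta_k$ and $q=u^2V2^{k+1}$. Thus
\[
|c_{k+1}-c_k|\le12u^22^k\delta_k+8(u^2V2^{k+1})^{4/3},
\]
and summation gives $|c_k|\le6u^22^k\varepsilon_k+C(u^22^k)^{4/3}$, uniformly in the cut point.

Halve $I$ repeatedly. Characteristic functions have modulus at most one, so each splitting into two intervals of length $2^k$ changes their product by at most this bound. The total change is at most
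\[
\sum_{k=m}^{p-1}2^{p-k-1}\big\{6u^22^k\varepsilon_k+C(u^22^k)^{4/3}\big\}.
\]
The lemma follows because $\sum_{k<p}2^{k/3}\le4\cdot2^{p/3}$. $\Box$

\begin{lem}\label{clt}
Assume $A5$ or $A6$. Let the interval $I$, the weights, the integer $\ell$ and the real number $u$ depend on $n$, with $|I|\le\ell$, $\ell\to\infty$ and $u^2\ell\le M$ for a constant $M$. Then
\[
Ee^{\ii uS_I}-\exp(-\tfrac12u^2\Var S_I)\to0 .
\]
\end{lem}
\emph{Proof}. Set the weights to zero outside $I$. For an interval $J$ write
\[
\mathcal E(J)=|Ee^{\ii uS_J}-\exp(-\tfrac12u^2\Var S_J)|.
\]

\emph{Step 1: short blocks.} We find $m=m(n)$ such that
\begin{equation}\label{short}
2^m=o(\ell),\qquad\sum_{m\le k\le\log_2\ell}\varepsilon_k\to0,\qquad\ell\,2^{-m}\sup_{|J|=2^m}\mathcal E(J)\to0 .
\end{equation}
Let $\phi(x)=\min(x^2,x^3)$. For $|J|=2^m$ we have $\phi(|uS_J|)\le\sum_{i\in J}\phi(2^m|u|\,\|\e_{ni}\|)$. Taylor's formula then gives $\mathcal E(J)\le2^mE\phi(2^m|u|Z)+(u^2V2^m)^2$. So the last quantity in \eqref{short} is at most
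\begin{equation}\label{lind}
M4^mE\big[Z^2\min(1,2^m\sqrt{M/\ell}\,Z)\big]+M^2V^22^m/\ell .
\end{equation}
This tends to zero for each fixed $m$. Hence under $A5$, \eqref{short} holds if $m\to\infty$ slowly enough.

Under $A6$ we may assume $\zeta\le1$, and we take $m=\lfloor(\zeta/8)\log_2\ell\rfloor$. Then \eqref{lind} is $O(8^m\ell^{-\zeta/2}+2^m/\ell)=o(1)$. By the definition of $\varepsilon_k$ and by \eqref{dk},
\[
\sum_{m\le k\le\log_2\ell}\varepsilon_k\le2\varepsilon_m+2\sum_{m\le j\le\log_2\ell}\delta_j\le2\varepsilon_m+64\sum_{2^{m-1}<r\le\ell}\kappa(r).
\]
The last range is covered by a bounded number of ranges $[x,x^2]$ with $x\ge2^{m-1}$, so the right side tends to zero.

\emph{Step 2: long blocks.} Fix $\eta\in(0,1)$ and choose $p$ with $\eta\ell/2<2^p\le\eta\ell$. Then $p\ge m$ for large $n$. Cover $I$ by consecutive intervals $J_1,\dots,J_q$ of length $2^p$, with $q\le1+2/\eta$ and $q2^p\le2\ell$. Lemma~\ref{newman}, \eqref{varsplit} and \eqref{short} give
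\begin{equation}\label{long}
\sum_{j=1}^q\mathcal E(J_j)\le o(1)+Cq(u^22^p)^{4/3}\le o(1)+2CM^{4/3}\eta^{1/3}.
\end{equation}

\emph{Step 3: decoupling the long blocks.} Fix an integer $L>4/\eta$ and put $r=\lceil\ell/L\rceil$. For $2\le j\le q$ let $P=S_{J_1\cup\dots\cup J_{j-1}}$. The sum of the first $r$ terms of $S_{J_j}$ has $L^2$ norm at most $\sqrt{Vr}$. Removing it creates a gap, and we obtain
\begin{align*}
|\Cov(e^{\ii uP},e^{\ii uS_{J_j}})|&\le4u^2\Delta(2Lr,r)+2|u|\sqrt{Vr},\\
u^2|\Cov(P,S_{J_j})|&\le u^2\Delta(2Lr,r)+u^2V\sqrt{2\ell r}.
\end{align*}
Since $\Delta(2Lr,r)=o(r)$, both right sides have upper limit $O(L^{-1/2})$. The left sides do not depend on $L$, so they tend to zero, uniformly in $j$. As $q$ is bounded,
\[
Ee^{\ii uS_I}-\prod_jEe^{\ii uS_{J_j}}\to0,\qquad u^2\Big(\Var S_I-\sum_j\Var S_{J_j}\Big)\to0 .
\]
With \eqref{long} this gives $\limsup\mathcal E(I)\le2CM^{4/3}\eta^{1/3}$, and $\eta$ is arbitrary. $\Box$\\

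We next record some facts about the kernel weights, taking $n$ so large that $N\ge1$. A function $F$ with one-sided limits everywhere and $\|F\|_*<\infty$ is a $\|\cdot\|_*$-limit of step functions with bounded support. Each interval $[m,m+1)$ contains at most $2N$ of the points $x_i$. Hence
\begin{equation}\label{riem}
N^{-1}\sum_{i\in\mathbb Z}|F(x_i)|\le2\|F\|_*,\qquad N^{-1}\sum_{i\in\mathbb Z}F(x_i)\to\int F ,
\end{equation}
where the limit is clear for step functions and extends by the inequality. It follows that $s_k\to\mu_k$ for $k=0,1,2$. Since $\mu_0\mu_2>\mu_1^2$, the function $W_n$ is defined for large $n$ and
\begin{equation}\label{WW}
\|(1+x^2)(W_n-W)\|_*\to0 .
\end{equation}
Put $\B_n(F)=N^{-1/2}\sum_{i=1}^nF(x_i)\e_{ni}$. By \eqref{est},
\begin{equation}\label{rep}
\sqrt{nh}\,\{\hat\theta(t)-E\hat\theta(t)\}=\A^{-1}\B_n(W_n).
\end{equation}

\begin{lem}\label{kern}
Assume $A5$ or $A6$. Then $E\|\B_n(F)\|^2\le C\|F\|_*^2$ for every $F$. If the errors are stationary, the limit $\Sigma_0=\lim_\ell\ell^{-1}\Cov(\xi_1+\dots+\xi_\ell)$ exists and $\Cov\B_n(W_n)\to v_0\Sigma_0$. Under $A3$, $A4$ or $A6$, $\Sigma_0=\sum_{k\in\mathbb Z}\mathbf R(k)$.
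\end{lem}
\emph{Proof}. Let $c$ be a unit vector. Group the terms of $c'\B_n(F)$ by the interval $[m,m+1)$ containing $x_i$. Lemma~\ref{var} and Minkowski's inequality give $\|c'\B_n(F)\|_2\le\sqrt{2V}\|F\|_*$.

In the stationary case let $v(\ell)=\Var c'(\xi_1+\dots+\xi_\ell)$. Under $A3$, $A4$ or $A6$ the $\mathbf R(k)$ are absolutely summable, so $v(\ell)/\ell\to\sum_kc'\mathbf R(k)c$. Under $A5$, apply \eqref{varsplit} with $\ell\le2^p<2\ell$ and with weights $c$ on $[1,\ell]$ and zero elsewhere. For $\ell\ge2^m$ this gives
\[
\big|v(\ell)-\lfloor\ell2^{-m}\rfloor v(2^m)\big|\le V2^m+2\ell\sum_{k\ge m}\varepsilon_k .
\]
So the upper and lower limits of $v(\ell)/\ell$ differ by at most $4\sum_{k\ge m}\varepsilon_k$ for every $m$, and $\Sigma_0$ exists.

The sums of $c'\xi_i$ over $(a,b]$ and $(a',b']$, where $b\le a'$, have covariance
\[
\tfrac12\{v(b'-a)-v(b'-b)-v(a'-a)+v(a'-b)\},
\]
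which is $o(N)$ when $b'-a=O(N)$. Therefore $\Var c'\B_n(F)\to c'\Sigma_0c\int F^2$ for every step function $F$ that vanishes outside a bounded subset of $D$. Approximate $W$ by such functions, and use \eqref{WW} and the first claim. $\Box$

\begin{thr}\label{cons}
Under $A1$, $A2$ and any one of $A3$--$A6$, for every $t\in[0,1]$,
\[
E\hat\theta(t)-\theta(t)=\frac{h^2}2\mu\,\theta^{(2)}(t)+o(h^2),\qquad E\|\hat\theta(t)-E\hat\theta(t)\|^2=O\big((nh)^{-1}\big).
\]
\end{thr}
\emph{Proof}. The second claim follows from \eqref{WW}, \eqref{rep} and Lemma~\ref{kern}. For the first, write
\[
\theta(t_i)=\theta(t)+hx_i\theta'(t)+h^2x_i^2\{\tfrac12\theta^{(2)}(t)+\varrho(hx_i)\},
\]
where $\varrho$ is bounded and $\varrho(y)\to0$ as $y\to0$. By construction, $\sum_iW_n(x_i)=N$ and $\sum_ix_iW_n(x_i)=0$. By \eqref{riem} and \eqref{WW}, $N^{-1}\sum_ix_i^2W_n(x_i)\to\mu$. The term containing $\varrho$ is $o(h^2)$, because $\|x^2W_n(x)\varrho(hx)\|_*\to0$ by \eqref{WW} and dominated convergence. $\Box$

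\begin{thr}\label{norm}
Assume $A1$, $A2$ and any one of $A3$--$A6$, and let $t\in[0,1]$. The matrices $\Sigma_n=nh\Cov\hat\theta(t)$ are bounded, and for every $c\in\mathbb R^d$,
\begin{equation}\label{cf}
E\exp\big(\ii\sqrt{nh}\,c'\{\hat\theta(t)-E\hat\theta(t)\}\big)-\exp(-\tfrac12c'\Sigma_nc)\to0 .
\end{equation}
If the errors are stationary, then
\[
\sqrt{nh}\Big\{\hat\theta(t)-\theta(t)-\frac{h^2}2\mu\,\theta^{(2)}(t)+o(h^2)\Big\}\overset{d}{\to}\mathcal N(0,\Sigma_\theta),
\]
where $\Sigma_\theta=v_0\A^{-1}\Sigma_0(\A^{-1})'$ and the $o(h^2)$ term is the nonrandom remainder from Theorem~\ref{cons}.
\end{thr}
\emph{Proof}. Boundedness is contained in Theorem~\ref{cons}. Fix $c$ and an integer $M$, and let $W_n^M=W_n1_{[-M,M)}$. The functions $W_n$ are uniformly bounded for large $n$. So $c'\A^{-1}\B_n(W_n^M)$ has the form $uS_I$ with $|I|\le2MN+1$ and $u=O(N^{-1/2})$, and Lemma~\ref{clt} applies to it. By Lemma~\ref{kern} and \eqref{WW},
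\[
\limsup_n\|c'\A^{-1}\B_n(W_n-W_n^M)\|_2\le C\|W1_{\mathbb R\setminus[-M,M)}\|_* ,
\]
which tends to zero as $M\to\infty$. Thus truncation changes both the characteristic function and the variance by an arbitrarily small amount, and \eqref{rep} gives \eqref{cf}. In the stationary case $\Sigma_n\to\Sigma_\theta$ by Lemma~\ref{kern}, and Theorem~\ref{cons} supplies the centering. $\Box$\\

We turn to necessity. From now on $a(1)\ge a(2)\ge\cdots$ are positive numbers tending to zero, and $K$, $(h_n)$ and $t$ are given as in $A1$. The examples have the form $\xi_i=d^{-1/2}X_i\one_d$ with $X=(X_i)$ real, centered and stationary. Then $\|\xi_i\|=|X_i|$, and the coefficients of $\xi$ are at most those of $X$. The first column of $\A$ is $\one_d$, so the trend estimate satisfies
\[
\sqrt{d\,nh}\,\{\hat\alpha(t)-E\hat\alpha(t)\}=T_n(X):=N^{-1/2}\sum_iW_n(x_i)X_i .
\]
The first example superposes independent components living on widely separated scales. This scheme is familiar from the counterexamples of Herrndorf \cite{her} and Bradley \cite{bra} for mixing sequences.

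\begin{lem}\label{blocks}
Let $\kappa_X$ denote the coefficient \eqref{kap} of a real, centered, square integrable stationary sequence $X$.

{\rm(i)} If $X=\sum_kX^{(k)}$ in $L^2$, with independent sequences $X^{(k)}$, then $\kappa_X\le\sum_k\kappa_{X^{(k)}}$.

{\rm(ii)} If $X_i=\sum_{j\ge0}b(j)\epsilon_{i-j}$, with $b$ finitely supported and $\epsilon_s$ i.i.d.\ of mean zero and variance one, then $\kappa_X(r)\le\|b\|_1\sup_{j\ge r}|b(j)|$.

{\rm(iii)} If $X$ is Gaussian, then $\kappa_X(r)\le\sup_{j\ge r}|\Cov(X_0,X_j)|$.
\end{lem}
\emph{Proof}. Parts (i) and (iii) are known \cite{dl,ded}; we recall the arguments. For two summands, write the covariance as the mean of the conditional covariance given $X^{(2)}$ plus the covariance of the conditional means. Neither operation increases Lipschitz constants. Induction and passage to the limit give (i). For (iii), use the Gaussian interpolation formula
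\[
\Cov(f(X),g(X))=\sum_{i,j}\Cov(X_i,X_j)\int_0^1E\big[\partial_if(X)\,\partial_jg(sX+\sqrt{1-s^2}X')\big]ds,
\]
where $X'$ is an independent copy of $X$, and approximate Lipschitz functions by smooth ones.

For (ii), take $F,G$ as in \eqref{kap} with $\Lip f=\Lip g=1$. As a function of $\epsilon_s$, $F$ has Lipschitz constant at most $\sum_k|b(i_k-s)|$. This number also bounds the $L^2$ norm of the martingale difference of $F$ at time $s$ for the filtration of $(\epsilon_s)$. The same holds for $G$. By orthogonality,
\[
|\Cov(F,G)|\le\sum_{k,l}\sum_s|b(i_k-s)||b(j_l-s)|\le uv\|b\|_1\sup_{j\ge r}|b(j)|.\qquad\Box
\]

\begin{thr}\label{ck}
{\rm(a)} If $\sum a(r)=\infty$, there are stationary, centered, uncorrelated errors with finite variance and $\kappa(r)\le a(r)$ for all $r$, with the following property. The sequence $\sqrt{nh}\{\hat\alpha(t)-E\hat\alpha(t)\}$ has no normal limit, degenerate or not, and there are no constants $c_n$ and $\tau_n>0$ such that $(\hat\alpha(t)-c_n)/\tau_n\overset d\to\mathcal N(0,1)$.

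{\rm(b)} If $\sum_{r=m}^{m^2}a(r)$ does not tend to zero and $(h_n)$ is nonincreasing, these errors can be chosen with finite moments of all orders.
\end{thr}
\emph{Proof}. \emph{Step 1: filters.} Put $a(0)=a(1)$. We construct nonincreasing probability vectors $p^P$ on $\{0,\dots,P-1\}$, for $P$ in an infinite set $\mathcal P$, such that
\[
p^P(j)\le Ca(j),\qquad p^P(0)\to0\ \text{ as }P\to\infty .
\]
In case (a), normalize $(a(j))_{j<P}$ to have sum one.

In case (b), normalize $(\min\{a(j),P^{-2/3}\})_{j<P}$ instead. The sum $M_P$ of this vector does not tend to zero. Indeed, for large $P$, $M_P<1$ forces $a(\lceil P^{2/3}\rceil)<P^{-2/3}$, and therefore $\sum_{P^{2/3}\le j<P}a(j)\le M_P$. For large $m$, two ranges of this form cover $[m,m^2]$, so $M_P\to0$ would contradict the hypothesis. Let $\mathcal P$ be an infinite set on which $M_P$ is bounded away from zero. In this case we also have $p^P(0)\le CP^{-2/3}$.

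Set $P_0=1$, and choose $P_1\in\mathcal P$ with $P_1>\max(2,h_1)$. Given $P_k$, write $p_k=p^{P_k}$, let $n_k$ be the least $n$ with $nh_n\ge P_k^{7/6}$, and put $N_k=n_kh_{n_k}$. Then choose $P_{k+1}\in\mathcal P$ so that
\begin{equation}\label{sep}
p_{k+1}(0)\le2^{-k}\min\{a(P_k),1/N_k\}.
\end{equation}
Since $P_{k+1}p_{k+1}(0)\ge1$, we have $P_{k+1}\ge2P_k$. Also $p_{k+1}(0)\le1/P_k$ and $n_k\to\infty$. In case (b), $N_k\le2P_k^{7/6}$ because $(h_n)$ is nonincreasing.

\emph{Step 2: the sequence.} Let $b_k=p_k-p_{k+1}$. Let $\epsilon_s^{(k)}$ be independent variables, equal to $\pm\sqrt{N_k}$ with probability $1/(2N_k)$ each and to zero otherwise. Put $X_i^{(k)}=\sum_jb_k(j)\epsilon^{(k)}_{i-j}$.

For $0<|\omega|\le\pi$, the Fourier transform of $p_k$ satisfies $|\hat p_k(\omega)-1|\le P_k|\omega|$. Summation by parts also gives $|\hat p_k(\omega)|\le\pi p_k(0)/|\omega|$. Thus
\[
|\hat b_k(\omega)|\le\min\big\{2,\ 2P_{k+1}|\omega|,\ 2\pi/(P_{k-1}|\omega|)\big\}.
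\]
The indices with $P_{k+1}|\omega|\le1$, and those with $P_{k-1}|\omega|\ge1$, contribute geometric series to $\sum_k|\hat b_k(\omega)|^2$. At most two indices remain. So $\sum_k|\hat b_k|^2\le C_0$ for a constant $C_0$.

It follows that $Y=\sum_kX^{(k)}$ converges in $L^2$ and has spectral density $(2\pi)^{-1}\sum_k|\hat b_k|^2$. Let $G$ be an independent centered stationary Gaussian sequence with spectral density $(2\pi)^{-1}(C_0-\sum_k|\hat b_k|^2)$. Then $X=Y+G$ is strictly stationary and uncorrelated.

Given $r\ge1$, let $k$ be the least index with $r<P_k$. Then $p_l(r)=0$ for $l<k$ and $p_k(r)\le Ca(r)$. For $l\ge k$, \eqref{sep} gives $p_{l+1}(r)\le2^{-l}a(r)$. By Lemma~\ref{blocks}(i) and (ii),
\[
\kappa_Y(r)\le4\sum_lp_l(r)\le Ca(r).
\]
The covariances of $G$ at nonzero lags are the negatives of those of $Y$, so $\kappa_G\le\kappa_Y$ by Lemma~\ref{blocks}(iii). Hence $\kappa_X\le Ca$. Multiplying $X$ by a small constant gives $\kappa_X\le a$ and affects none of the other claims.

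In case (b), $|b_k(j)\epsilon_s^{(k)}|\le\sqrt{N_k}\{p_k(0)+p_{k+1}(0)\}\le C$. So $Y_0$ is an $L^2$-convergent series of independent, centered, uniformly bounded variables. It therefore has moments of all orders, and so does $X_0$.

\emph{Step 3: failure of normality.} Take $n=n_k$, $N=N_k$, and write $w_s=W_n(x_s)$. Then
\[
T_n(X^{(k)})=N^{-1/2}\sum_s\epsilon_s^{(k)}\Big\{w_s+\sum_jp_k(j)(w_{s+j}-w_s)-\sum_jp_{k+1}(j)w_{s+j}\Big\}.
\]
As a sequence in $s$, the second term in braces has $\ell^2$ norm at most $\max_{j<P_k}\|w_{\cdot+j}-w\|_2$. This is $o(\sqrt N)$. Indeed, if $W_n$ is replaced by a fixed step function, only $O(P_k)=o(N)$ differences are nonzero; the general case follows from \eqref{WW} and the bound $N^{-1}\sum_sF(x_s)^2\le2\|F\|_*^2$. The third term has $\ell^2$ norm at most
\[
\|p_{k+1}\|_2\|w\|_1\le C\sqrt{p_{k+1}(0)}\,N=o(\sqrt N)
\]
by \eqref{sep}. So these two terms contribute $o(1)$ in $L^2$. The contribution of the first term has characteristic function
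\[
\prod_s\Big(1-\frac{1-\cos uw_s}{N}\Big)\to\exp\Big(-\int(1-\cos uW(x))\,dx\Big),
\]
by \eqref{riem} and \eqref{WW}. The last integral is not identically zero, and it is $o(u^2)$ as $u\to\infty$. Hence $T_{n_k}(X^{(k)})$ converges to a law $\Pi$ which is neither degenerate nor normal.

The variable $T_{n_k}(X-X^{(k)})$ is independent of $T_{n_k}(X^{(k)})$. Its variance is at most $\Var T_{n_k}(X)$, which is bounded because $X$ is uncorrelated. Along a subsequence, $T_{n_k}(X)$ therefore converges to a law having $\Pi$ as a convolution factor. This law is not degenerate, and by Cram\'er's decomposition theorem it is not normal. The convergence of types theorem excludes a standard normal limit under any other centering and scaling. $\Box$\\

The second example is made of long constant runs, as are the examples for strong mixing in \cite{dmr}. We let the runs start independently of each other, so that no regularity of $a$ or of the tail is needed.

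\begin{thr}\label{cl}
Let $Z\ge0$, $0<EZ^2<\infty$ and $\sum\Psi(a(r))=\infty$. There are stationary errors satisfying $A2$ with this $Z$, and with $\lambda(r)\le a(r)$ for all $r$, such that $\sqrt{nh}\{\hat\alpha(t)-c_n\}$ is not bounded in probability for any constants $c_n$.
\end{thr}
\emph{Proof}. Let $Q$ be the quantile function from the Remark, and let
\[
u_r=\sup\Big\{u\in[0,1]:\int_0^uQ\le a(r)\Big\}.
\]
Then $u_r\downarrow0$. For large $r$ we have $\int_0^{u_r}Q=a(r)$ and $Q(u_r)\ge c$, for a fixed $c\in(0,1]$. Taking $T=Q(u_r)/c$ in \eqref{psi} gives $\Psi(a(r))\le(1+c^{-1})\int_0^{u_r}Q^2$. Put $\Lambda(u)=1+\#\{r\ge1:u<u_r\}$. Then $\Lambda(u)>r$ if and only if $u<u_r$, and
\begin{equation}\label{div}
\int_0^1Q^2\Lambda=\infty .
\end{equation}

Let $(H_s,L_s)$, $s\in\mathbb Z$, be i.i.d.\ pairs. Their law is the image of the measure $du/(2\Lambda(u))$ on $(0,1)$ under $u\mapsto(Q(u),\Lambda(u))$, with the remaining mass at $(0,0)$. Let $\varsigma_s$ be independent symmetric signs, independent of the pairs. Call $s$ active at $i$ if $s\le i<s+L_s$. The expected number of indices active at $i$ is $EL_0=1/2$. Put $X_i=\varsigma_sH_s$ for the largest $s$ active at $i$, and $X_i=0$ if there is none. The sequence $X$ is stationary and centered, and for $x\ge0$,
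\[
P(|X_0|>x)\le E[L_01_{H_0>x}]\le P(Z>x).
\]

To bound $\lambda(r)$, we may assume $i_u=0$ in \eqref{lam}. For $j\ge r$ define $X_j^*$ like $X_j$, but using only the indices $s\ge1$. These variables are independent of $(X_i)_{i\le0}$. We have $X_j=X_j^*$ if some $s\ge1$ is active at $j$, and $X_j^*=0$ otherwise. Thus
\[
E|X_j-X_j^*|\le\sum_{s\le0}E[H_s1_{L_s>j-s}]\le E[H_0L_01_{L_0>r}]=\frac12\int_0^{u_r}Q\le\frac{a(r)}2 .
\]
Replacing each $X_j$ by $X_j^*$ in $G$ gives $|\Cov(F,G)|\le\|f\|_\infty\,v\Lip g\;a(r)$. So $\lambda(r)\le a(r)$.

Let $\mathcal O_s$ be the set of $i$ at which $s$ is the largest active index. Given $(H_s,L_s)$, each $i\in[s,s+L_s)$ belongs to $\mathcal O_s$ with probability at least $1/2$. By Jensen's inequality, the variables $\chi_s^M=H_s^2|\mathcal O_s|^21_{L_s\le M}$ satisfy
\[
E\chi_0^M\ge\frac14E[H_0^2L_0^21_{L_0\le M}]=\frac18\int_0^1Q^2\Lambda1_{\Lambda\le M},
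\]
and this tends to infinity with $M$ by \eqref{div}. For fixed $M$ the sequence $(\chi_s^M)_s$ is stationary, $M$-dependent and integrable.

Given all the pairs, $T_n(X)$ is a linear combination of independent signs, with variance
\[
\Gamma_n=N^{-1}\sum_sH_s^2\Big(\sum_{i\in\mathcal O_s}W_n(x_i)\Big)^2 .
\]
Since $\int W=1$ and $W$ has one-sided limits, \eqref{WW} shows that $W_n\ge c_1>0$ on a fixed interval, of length $2c_2>0$ say, for large $n$. For fixed $M$ and large $n$, there are $\lfloor c_2N\rfloor$ consecutive $s$ such that $x_s,\dots,x_{s+M}$ all lie in this interval. Keeping only these $s$ and using the law of large numbers,
\[
\Gamma_n\ge c_1^2c_2E\chi_0^M+o_p(1).
\]
As $M$ is arbitrary, $\Gamma_n\to\infty$ in probability.

The conditional fourth moment of $T_n(X)$ is at most $3\Gamma_n^2$. By the Paley--Zygmund inequality and symmetry, each of the events $\{\pm T_n(X)\ge\sqrt{\Gamma_n}/2\}$ has conditional probability at least $3/32$. Hence no centering makes $T_n(X)$ bounded in probability. $\Box$

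\begin{cor}\label{cor}
Assume $A1$ and fix $t\in[0,1]$. Call a class of centered stationary errors admissible if $\sqrt{nh}\{\hat\theta(t)-E\hat\theta(t)\}$ converges to a normal law, possibly degenerate, for each of its members. Let $\zeta>0$.

{\rm(i)} The class with finite variance and $\kappa\le a$ is admissible if and only if $\sum a(r)<\infty$. The same criterion holds for its subclass of uncorrelated errors, and for its subclass of bounded errors.

{\rm(ii)} The class satisfying $A2$ with a given $Z$, and $\lambda\le a$, is admissible if and only if $\sum\Psi(a(r))<\infty$.

{\rm(iii)} The class with $E\|\xi_0\|^{2+\zeta}<\infty$ and $\lambda\le a$ is admissible if and only if $\sum r^{1/\zeta}a(r)<\infty$.

{\rm(iv)} Let $(h_n)$ be nonincreasing. The class with $E\|\xi_0\|^{2+\zeta}<\infty$, $\sum\|\mathbf R(k)\|<\infty$ and $\kappa\le a$ is admissible if and only if $\sum_{r=m}^{m^2}a(r)\to0$.
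\end{cor}
\emph{Proof}. Sufficiency follows from Theorem~\ref{norm} and Lemma~\ref{comp}. Necessity in (ii) is Theorem~\ref{cl}. In (iv), and in (i) apart from the bounded subclass, it is Theorem~\ref{ck}. For bounded errors take $Z\equiv1$, so that $\Psi(x)=x$, and apply Theorem~\ref{cl} to $a/3$. Then $\kappa\le3\lambda\le a$ by Lemma~\ref{comp}.

For (iii), suppose that $\sum r^{1/\zeta}a(r)=\infty$, and put $g_r=a(r)-a(r+1)$. Then $\sum g_rr^{1+1/\zeta}=\infty$. By the converse of H\"older's inequality there are $z_r\ge0$ with
\[
\sum g_rz_r^{1+\zeta}<\infty,\qquad\sum g_r\,r\,z_r=\infty .
\]
Since $\sum g_r=a(1)$, we may add $a(1)$ to each $z_r$, and then $\sum g_r/z_r\le1$. Take disjoint events $\Omega_r$ of probabilities $g_r/z_r$, and let $Z=\sum z_r1_{\Omega_r}$. Then $EZ^{2+\zeta}<\infty$. On $\Omega^r=\bigcup_{s\ge r}\Omega_s$ we have $E[Z1_{\Omega^r}]=a(r)$, so for every $T\ge1$,
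\[
\sum_{s\ge r}g_sz_s=E[Z^21_{\Omega^r}]\le Ta(r)+E[Z^21_{Z>T}].
\]
Thus $\sum_r\Psi(a(r))\ge\sum_ss\,g_sz_s=\infty$, and Theorem~\ref{cl} applies. $\Box$

\section{Conclusions}

The conditions \eqref{old} have been replaced by necessary and sufficient ones. On the polynomial scale, the exponent $2+1/\zeta$ falls to $1$, with no moment beyond the second, and the exponent $4+2/\zeta$ falls to $1+1/\zeta$. The critical cases are decided as well. The bounds $\kappa(r)=O(r^{-1}\log^{-b}r)$ with finite variance, and $\lambda(r)=O(r^{-1-1/\zeta}\log^{-b}r)$ with a moment of order $2+\zeta$, each guarantee asymptotic normality exactly when $b>1$. For uncorrelated errors with $\kappa(r)=O(1/(r\log r\log\log r))$, finite variance is not enough, whereas any moment of higher order is.

Necessity is meant for classes of errors: an individual sequence may violate these conditions and still give a normal limit. Our results concern the estimator at a fixed point, and we do not address the invariance principles that \cite{dw,dd,dmr} also establish.

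\begin{thebibliography}{99}

\bibitem{ao} I. Arab, P.E. Oliveira, Asymptotic results for certain weak dependent random variables, arXiv:1702.01092.

\bibitem{bar} J.M. Bardet, P. Doukhan, G. Lang, N. Ragache, Dependent Lindeberg central limit theorem and some applications, ESAIM Probab. Stat. 12(2008), 154--172.

\bibitem{bra} R.C. Bradley, The central limit question under $\rho$-mixing, Rocky Mountain J. Math. 17(1987), 95--114.

\bibitem{bs} A. Bulinski, A. Shashkin, Limit Theorems for Associated Random Fields and Related Systems, World Scientific, 2007.

\bibitem{cai} Z. Cai, R. Chen, Flexible seasonal time series models, Advances in Econometrics 20, Part B (2006), 63--87.

\bibitem{dd} J. Dedecker, P. Doukhan, A new covariance inequality and applications, Stochastic Process. Appl. 106(2003), 63--80.

\bibitem{ded} J. Dedecker, P. Doukhan, G. Lang, J.R. Le\'on, S. Louhichi, C. Prieur, Weak Dependence: With Examples and Applications, Springer, 2007.

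\bibitem{dl} P. Doukhan, S. Louhichi, A new weak dependence condition and applications to moment inequalities, Stochastic Process. Appl. 84(1999), 313--342.

\bibitem{dmr} P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincar\'e Probab. Statist. 30(1994), 63--82.

\bibitem{dw} P. Doukhan, O. Wintenberger, An invariance principle for weakly dependent stationary general models, Probab. Math. Statist. 27(2007), 45--73.

\bibitem{gp} N. Guillotin-Plantard, C. Prieur, Central limit theorem for sampled sums of dependent random variables, arXiv:0712.3696.

\bibitem{her} N. Herrndorf, Stationary strongly mixing sequences not satisfying the central limit theorem, Ann. Probab. 11(1983), 809--813.

\bibitem{ibr} I.A. Ibragimov, A note on the central limit theorem for dependent random variables, Theory Probab. Appl. 20(1975), 135--141.

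\bibitem{kim} K.-H. Kim, H.-M. Pak, Asymptotic normality of estimates in flexible seasonal time series model with weak dependent error terms, arXiv preprint, March 2013.

\bibitem{neu} M.H. Neumann, A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics, ESAIM Probab. Stat. 17(2013), 120--134.

\bibitem{new} C.M. Newman, Normal fluctuations and the FKG inequalities, Comm. Math. Phys. 74(1980), 119--128.

\bibitem{pu} M. Peligrad, S. Utev, Central limit theorem for linear processes, Ann. Probab. 25(1997), 443--456.

\bibitem{shao} Q.-M. Shao, Maximal inequalities for partial sums of $\rho$-mixing sequences, Ann. Probab. 23(1995), 948--965.

\end{thebibliography}
\end{document}
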